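# Low-Frequency Response of Multiple-Reset Control Systems: A Logarithmic Precision Law for the Clegg Integrator

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing-function methods that assume two resets per cycle predict that a Clegg integrator suppresses a slow sinusoid in proportion to its frequency $\omega$. This paper asks how much precision is lost when the additional resets are not suppressed.

For a fully resetting Clegg integrator triggered by the error, in any loop with a stable base-linear system, the normalized mean absolute error is at least $(\sigma-o(1))/(\pi\ln(1/\omega))$ as $\omega\to0$. Here $-\sigma$ is the slowest real closed-loop pole. The bound is attained when the error response to a single reset is positive and has a simple dominant pole.

For these loops, with reset ratio in $[0,1)$ and non-Zeno solutions, the closed-loop higher-order describing functions are obtained in closed form up to a power of $\omega$, although the number of resets per cycle is unbounded. In the same class, ideal two-reset triggering improves the RMS error by an unbounded factor but the peak error only by a constant. A leak of order $\sqrt\omega$ in the integrator reduces the normalized peak error to order $\sqrt\omega$.

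## 1. Introduction

This paper determines the low-frequency precision of feedback loops containing a Clegg integrator (CI) [2]. The CI is an integrator whose state is reset whenever its input is zero. Its describing function has the gain slope of a linear integrator and $51.9^\circ$ less phase lag [3], which suggests that it keeps the integral action while adding phase margin.

Closed-loop Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) were developed in [4] and refined by Zhang, Kaczmarek and HosseinNia [1], with an extension in [5]. These methods assume two resets per cycle. The experiments in [1] show that this assumption fails at low frequencies. Its authors therefore introduce the Two-Reset Control System (T-RCS), in which a filter tuned to the input frequency triggers resets from the first harmonic of the error. They measure a halved peak error at 10 Hz and attribute it to the removal of the additional resets. This raises the question studied here: **how much do the additional resets cost as the reference becomes slower?**

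Existing methods do not answer it. The test in [6] locates multiple-reset frequency ranges but does not give the response within them. The method in [7] is numerical. The impulsive description in [8] is exact once the reset instants and states are known, but is solved analytically only under simplifying assumptions. It is well known that a CI can sustain a limit cycle under a constant reference [9]. However, the loss established below also occurs in loops whose response to a reset does not oscillate. To my knowledge, neither its rate nor a closed-form HOSIDF for an unbounded number of resets has been given before.

The contributions are as follows.

1. Theorem 1 gives a sharp logarithmic lower bound on the error of every fully resetting, error-triggered CI loop with a stable base-linear system.
2. Theorem 2 gives the reset pattern, the HOSIDFs and the error norms when the response to a single reset is positive with a simple dominant pole (Assumption 2). This class includes proportional-CI loops with small integral gain whose proportional loop is stable and has a positive step response with a positive final value.
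3. Within this class, Theorem 3 quantifies the benefit of ideal two-reset triggering, and Theorem 4 gives the optimal order of a small leak.

Section 2 states the problem. Sections 3–5 present the results, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendices.

## 2. Background and Problem Statement

### 2.1. The Reset Control System

Consider the loop of [1] with a first-order reset controller:

$$
\begin{cases}\dot x=-ax+e,& e\ne0,\\ x(t^+)=\gamma x(t^-),& e=0,\end{cases}
\qquad v=C_Rx+D_Re,\qquad e=r-\mathcal P_\alpha v. \tag{1}
$$

Here $r=|R|\sin\omega t$, $C_R\neq0$ and $0\le\gamma<1$. The rational function $\mathcal P_\alpha$ combines the linear controller and the plant, and has relative degree $k\ge1$. The leak is $a=0$, which gives the CI, except where stated otherwise. Removing the resets gives the base-linear system (BLS), with sensitivity $\mathcal S_{bl}$.

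**Assumption 1.** The BLS with $a=0$ is internally stable.

A *solution* starts from an arbitrary state at time $t_0$ and has finitely many resets $t_1<t_2<\cdots$ in each bounded interval. Thus Zeno behaviour is excluded, as in [1]. The state $x$ is taken to be right-continuous.

### 2.2. The Pulse-Based Model

The steady-state value of $x$ in the BLS is $X\sin\theta$, where

$$
Z=\frac{\mathcal S_{bl}(j\omega)}{j\omega+a},\qquad X=|RZ|,\qquad \theta=\omega t+\angle Z .
$$

The amplitude $X$ is nonzero for small $\omega>0$. If $a=0$ and $\mathcal P_\alpha(0)$ is finite, it tends to $|R|/|C_R\mathcal P_\alpha(0)|$. **Except in Section 6, all signals are divided by $X$**, and time is shifted so that $\theta=\omega t$.

Let $h$ and $g$ be the impulse responses of

$$
H(s)=\frac{C_R\mathcal P_\alpha}{(s+a)(1+D_R\mathcal P_\alpha)+C_R\mathcal P_\alpha},\qquad G(s)=\frac{1-H(s)}{s+a}. \tag{2}
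$$

Then $g(0)=1$, $\dot g=-ag-h$, and $h(t)=h_kt^k+O(t^{k+1})$ with $h_k\ne0$. For $a=0$, $\int_0^\infty h=1$. Superposing the jumps, as in [1, 8], gives

$$
x(t)=f(t)-\sum_{t_i\le t}m_i\,g(t-t_i),\qquad
e(t)=\dot f(t)+af(t)+\sum_{t_i\le t}m_i\,h(t-t_i). \tag{3}
$$

Here $m_i=(1-\gamma)x(t_i^-)$, and $f$ is the base-linear trajectory of $x$ from the same initial state. Thus $h$ is the error response to a single reset.

A time or cycle is *late* if it follows a sufficiently long transient, whose length may depend on the solution. In particular, $f-\sin\omega t$ and its first two derivatives are then at most $\omega^4$ in magnitude. Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, may depend on the loop, the harmonic order and the norm exponent. They do not depend on $\omega$, $a$ or the solution. Throughout, $\ell=\ln(1/\omega)$.

**Lemma 1** (Existence for full reset). Let $\gamma=0$, $a\geq 0$ and $X\neq0$, and let the BLS be stable. Then every initial state generates a unique solution on $[t_0,\infty)$.

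Well-posedness of full reset is known [10]. A short proof for (1) is included in Appendix A.

### 2.3. Problem Statement

On a late cycle, define

$$
E_n=\frac j\pi\int_0^{2\pi}e\,\mathrm e^{-jn\theta}\,d\theta,\qquad \mathcal S_n=|Z|\,\mathrm e^{jn\angle Z}E_n . \tag{4}
$$

For a $2\pi/\omega$-periodic response, $\mathcal S_n$ is the $n$-th sensitivity function of [1]. Definition (4) does not require periodicity. The BLS has $E_1=j\omega$, and two-reset methods also give $E_1=O(\omega)$. The problem is to find the actual behaviour of (1) as $\omega\to0$.

## 3. The Precision Limit of the Closed-loop Clegg Integrator

A fully resetting CI cannot reduce $|x|$ between resets. To follow a decreasing demand, it must repeatedly drop to zero and climb back. The following theorem bounds the resulting error.

**Theorem 1** (The logarithmic precision limit). Let $a=0$ and $\gamma=0$, and let Assumption 1 hold. Put

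$$
\langle|e|\rangle=\liminf_{t\to\infty}\frac1{t-t_0}\int_{t_0}^t|e|.
$$

If $-\sigma$ is the largest real pole of $H$, then for every $\varepsilon>0$ and all sufficiently small $\omega$, every solution satisfies

$$
\langle|e|\rangle\ \ge\ \frac{\sigma-\varepsilon}{\pi\ln(1/\omega)}. \tag{5}
$$

If $H$ has no real pole, then $\langle|e|\rangle\ge c$ for all sufficiently small $\omega$.

The proof is in Appendix B.

**Remark 1.** Neither stability of the reset loop nor the $H_\beta$ condition is assumed. The bound also applies to the RMS and peak errors. Corollary 1 shows that the constant $\sigma/\pi$ is attained.

## 4. The Frequency Response Analysis for the Multiple-Reset System

**Assumption 2.** For $a=0$, $h(t)>0$ for all $t>0$, and $H$ has a simple real pole $-\sigma$ with all other poles strictly to its left. Its residue is denoted by $A>0$.

The next lemma shows that this assumption covers a common design, even when the proportional loop is oscillatory.

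**Lemma 2** (Proportional-CI loops). Let $D_R=1$ and $C_R=\omega_i$. Suppose that the loop $T_0=\mathcal P_\alpha/(1+\mathcal P_\alpha)$ is internally stable, that its step response is positive for $t>0$, and that $T_0(0)>0$. Then Assumptions 1 and 2 hold for all sufficiently small $\omega_i>0$.

The proof is in Appendix C.

The main tool is a probabilistic reading of (3). A particle leaves a ready state at reset instants and returns after a random time with survival function $g$. It forgets its initial state regardless of the reset instants, which yields the following estimate.

**Lemma 3** (The sign structure of the pulses). Under Assumptions 1 and 2, there is $a_0>0$ with the following property. For $0\le a\le a_0$, small $\omega$, every solution and every late $t$, the vector

$$
\boldsymbol\mu(t)=\big(x(t),\ (m_ig(t-t_i))_{t_i\le t}\big)
$$

lies within $\ell^1$ distance $C\omega$ of $\sin\omega t$ times a probability vector. The same holds for $\boldsymbol\mu(t^-)$.

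The proof is in Appendix D.

Define

$$
\nu=\min(k,2),\qquad K=1-\gamma^\nu,\qquad \Lambda(\theta)=\ln\Big(2+\frac{KA|\tan\theta|}{\omega}\Big). \tag{6}
$$

**Theorem 2** (The closed-loop HOSIDF of the multiple-reset system). Let $a=0$ and $0\le\gamma<1$, and let Assumptions 1 and 2 hold. There is $\alpha>0$ such that, with $\eta=\omega^\alpha$ and $\omega$ sufficiently small, every late cycle of every solution has the following properties. Phases in (i) are taken modulo $\pi$.

(i) There is no reset in $[\eta,\pi/2-\omega]$. A burst that starts in $[\pi/2-\omega,\pi-\eta]$ consists of exactly $\nu$ resets. If it starts at $\theta\in[\pi/2+\eta,\pi-\eta]$, the next burst follows after a time $\Lambda(\theta)/\sigma+O(\eta)$. The number of resets per cycle with phase in $[\eta,\pi-\eta]$ is

$$
N=\frac{2\nu\sigma}{\omega}\left(\int_{\pi/2}^{\pi}\frac{d\theta}{\Lambda(\theta)}+O(\eta)\right). \tag{7}
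$$

(ii) For even $n$, $E_n=O(\eta)$. For odd $n$,

$$
E_n=\frac{2jK\sigma}{\pi}\int_{\pi/2}^{\pi}\frac{\sin\theta\ \mathrm e^{-jn\theta}}{\Lambda(\theta)}\,d\theta+O(\eta). \tag{8}
$$

(iii) The peak error is $K\|h\|_\infty+O(\eta)$, and for $1\le p<\infty$,

$$
\frac1{2\pi}\int_0^{2\pi}|e|^p\,d\theta=\frac{\sigma K^p\|h\|_p^p}{\pi}\int_{\pi/2}^{\pi}\frac{\sin^p\theta}{\Lambda(\theta)}\,d\theta+O(\eta). \tag{9}
$$

**Corollary 1** (The universal low-frequency limits). Under the hypotheses of Theorem 2,

$$
N\sim\frac{\nu\pi\sigma}{\omega\ell},\qquad \langle|e|\rangle\sim\frac{K\sigma}{\pi\ell},\qquad e_{\rm RMS}\sim\frac{K\|h\|_2}{2}\sqrt{\frac\sigma\ell}.
$$

For odd $n$, $E_n=K\sigma c_n/\ell+O(\ell^{-2})$, where

$$
c_1=\frac12-\frac j\pi,\qquad c_n=\frac{2j}{\pi\big((-1)^{(n+1)/2}n-1\big)}\quad(n\ge3). \tag{10}
$$

The first harmonic of $x$ is $1+O(1/\ell)$.

Both proofs are in Appendix E.

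**Remark 2.** In these loops, the first-harmonic gain from $e$ to $x$ grows only like $\ln(1/\omega)$. Its phase tends to $+\arctan(2/\pi)\approx+32.5^\circ$, whereas the open-loop describing function with $\gamma=0$ gives $-38.1^\circ$. The ratio $|\mathcal S_3/\mathcal S_1|$ tends to $2/\sqrt{\pi^2+4}\approx0.537$. Both limits are independent of the plant and of $\gamma$. The integrals (7)–(9) retain every order in $1/\ell$.

## 5. The Comparison with Two-Reset and Leaky Systems

### 5.1. The Ideal Two-Reset Response

The *ideal two-reset response* is the half-wave antisymmetric periodic response with resets exactly at the zeros of the first harmonic of $e$. This is the response described by Theorem 4 of [1], which the T-RCS is designed to approximate. Its quantities carry the superscript $\mathrm{II}$. Put

$$
\kappa=\frac{2(1-\gamma)}\pi,\qquad M_0=\frac{1-\gamma}{\sqrt{1+\kappa^2}}.
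$$

**Theorem 3** (The benefit of two resets). Let $a=0$ and let Assumption 1 hold. For small $\omega$, the ideal two-reset response exists and is unique. It satisfies

$$
E_1^{\rm II}\sim\frac{j\omega}{1+j\kappa},\qquad e^{\rm II}_{\rm RMS}\sim M_0\|h\|_2\sqrt{\frac\omega\pi},\qquad \max|e^{\rm II}|\to M_0\|h\|_\infty. \tag{11}
$$

If Assumption 2 also holds, then on the late cycles of every solution of (1),

$$
\frac{|E_1|}{|E_1^{\rm II}|}\sim\frac{K\sigma|c_1|\sqrt{1+\kappa^2}}{\omega\ell},\qquad
\frac{e_{\rm RMS}}{e_{\rm RMS}^{\rm II}}\sim\frac K{2M_0}\sqrt{\frac{\pi\sigma}{\omega\ell}},\qquad
\frac{\max|e|}{\max|e^{\rm II}|}\to\frac K{M_0}. \tag{12}
$$

The proof is in Appendix F.

For $\gamma=0$, the last ratio is $\sqrt{1+4/\pi^2}\approx1.185$. Thus removing the additional resets improves the RMS error without bound, but lowers the limiting peak error by only about 16%.

### 5.2. The Leaky Integrator

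Taking $a>0$ gives the first-order reset element [12], whose use as a nonlinear integrator is not new [13]. The next theorem determines the trade-off in choosing the leak.

**Theorem 4** (The optimal order of the leak). Let $0\le\gamma<1$, and let Assumptions 1 and 2 hold. There are $a_0,C_0>0$ such that, whenever $C_0\omega\le a\le a_0$, every late cycle of every solution has resets only where $|\sin\theta|\le C\omega/a$, and

$$
c\Big(a+\frac\omega a\Big)\le\max|e|\le C\Big(a+\frac\omega a\Big). \tag{13}
$$

The proof is in Appendix G.

**Remark 3.** In this range, the best leak has order $\sqrt\omega$ and gives a peak error of order $\sqrt\omega$. By contrast, the normalized peak errors of the CI and of the ideal two-reset response do not tend to zero. Only a frequency bound is needed: for small $\bar\omega$, the choice $a=\sqrt{\bar\omega}$ gives $\max|e|\le C\sqrt{\bar\omega}$ for all $\omega\le\bar\omega$.

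## 6. Case Study: A Mass-Spring-Damper System

Let $C_R=1$, $D_R=0$, $\gamma=0$ and $\mathcal P_\alpha=6/(s^2+6s+11)$. Then

$$
H(s)=\frac6{(s+1)(s+2)(s+3)},\qquad h(t)=3\mathrm e^{-t}(1-\mathrm e^{-t})^2 .
$$

Both assumptions hold, with $\sigma=1$, $A=3$, $\nu=2$, $\|h\|_\infty=4/9$ and $\|h\|_2^2=3/10$. Also $X/|R|\to11/6$. The table lists the leading terms as $\omega\to0$ for a unit reference, without normalization. They are evaluated from the theorems, not simulated.

| System | Resets per cycle | $\lvert\mathcal S_1\rvert$ | RMS error | Peak error |
|---|---|---|---|---|
| BLS | 0 | $1.83\,\omega$ | $1.30\,\omega$ | $1.83\,\omega$ |
| Ideal two-reset | 2 | $1.55\,\omega$ | $0.478\sqrt\omega$ | $0.687$ |
| CI | $N\sim2\pi/(\omega\ell)$ | $1.09/\ell$ | $0.502/\sqrt\ell$ | $0.815$ |
| Leak $a=\sqrt\omega$ | not counted | $O(\sqrt\omega)$ | $O(\sqrt\omega)$ | $\asymp\sqrt\omega$ |

## 7. Conclusion

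With a stable base-linear system, a fully resetting CI triggered by the error provides at most logarithmic suppression of slow sinusoids, relative to the amplitude required of its state. Under Assumption 2 this limit is attained, and the multiple-reset frequency response has a closed form.

The results are asymptotic and do not cover shaped triggers or $\gamma<0$. For $0<\gamma<1$, they concern non-Zeno solutions. Theorem 3 treats the ideal trigger rather than a finite-bandwidth filter. Assumption 2 is not claimed for the PCI-PID design of [1], which has a second integrator, although Theorem 1 applies to it whenever its BLS is stable. The exact response when $h$ changes sign remains open.

## Appendix A. Proof for Lemma 1

Between resets, $e$ is analytic. Its reset-free continuation approaches a nonzero sinusoid, so its zeros are isolated and each next reset is uniquely defined.

Suppose that $t_i\uparrow t^*<\infty$. The state stays bounded, because resets do not increase its Euclidean norm. Since $|m_{i+1}|\le\int_{t_i}^{t_{i+1}}|e|$, the jumps are summable. Extend $h$ to an entire function and put

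$$
e^*(t)=\dot f+af+\sum_{i\ge1}m_ih(t-t_i).
$$

This function is analytic, is not identically zero, and vanishes at $t^*$.

Let $u=t^*-t_l$. On $[t_l,t^*)$, the bound $|h(s)|\le C|s|$ gives $|e-e^*|\le Cu^2\sup_{[t_l,t^*)}|e|$. For large $l$, $|e^*|$ is strictly decreasing on this interval, so $\sup|e|\le2|e^*(t_l)|$. Since $e(t_l)=0$, we obtain

$$
0<|e^*(t_l)|\le2Cu^2|e^*(t_l)|,
$$

which is impossible for small $u$. ∎

## Appendix B. Proof for Theorem 1

Fix $\eta\in(0,1/10)$ and $0<\sigma'<\sigma$. If there is no real pole, take any $\sigma'>0$. Choose $0<\lambda\le\sigma'$ and $C_1\ge1$ such that $|g(t)|\le C_1\mathrm e^{-\lambda t}$. Put

$$
Y(t)=\sum_{t_i\le t}|m_i|\mathrm e^{-\lambda(t-t_i)},\qquad \zeta=\frac\eta{8C_1}.
$$

Call a late time $s$ *good* if $Y(s)\le\zeta$ and $\omega s\in[\pi/2+\eta,\pi-\eta]$ modulo $\pi$. For small $\omega$, (3) gives at every good time

$$
|x(s)-\sin\omega s|\le\eta/4,\qquad |\sin\omega s|\ge\eta/2. \tag{B.1}
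$$

Since $\dot f$ has zeros, every late time $t$ has a last reset $t'\le t$. As $\gamma=0$,

$$
x(t)=\int_{t'}^te,\qquad \sum_{t_i\le t}|m_i|\le|x(t_0)|+\int_{t_0}^t|e|. \tag{B.2}
$$

**Step 1: a reset follows every good time.** For each pair of poles $-\rho\pm j\beta$ of $H$ with $\beta>0$, take the function $\mathrm e^{-\rho t}\mathbf 1_{[0,2\pi/\beta]}$. Its Laplace transform vanishes at that pair. Convolve these functions, repeated according to multiplicity, and normalize the integral to one. This gives a nonnegative kernel $\psi$ supported in some $[0,L_0]$. If there are no such poles, let $\psi$ be the unit impulse.

For $t\ge L_0$, $\psi*h$ contains only real modes. Hence $|\psi*h(t)|\le C\mathrm e^{-\sigma't}$, and $\psi*h(t)=0$ if there is no real pole.

Let $s$ be good and, by symmetry, let $\sin\omega s>0$. Suppose that there is no reset in $(s,s+L]$, where $L>L_0$ and $\omega L\le\eta/2$. By (B.1), $x(s)>0$. By (B.2), $e$ is then positive from the last reset until $s+L$. On the other hand, $\dot f\le-\omega\eta/5$ on $[s,s+L]$. Therefore

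$$
0<(\psi*e)(s+L)\le-\omega\eta/5+C\zeta\mathrm e^{-\sigma'L}.
$$

This is false for a suitable $L=\ell/\sigma'+O(1)$, with the constant depending on $\eta$ and $\sigma'$. Without real poles, the last term is absent and $L=L_0+1$ suffices. Thus a reset occurs within time $L$ after every good time.

**Step 2: each recovery contributes to the error.** Let $U$ be one quarter-cycle on which $|\sin\omega t|$ decreases, and let $\mathcal G$ be its set of good times. Put $s_0=\min\mathcal G$. Recursively, let $\tau_l$ be the first reset after $s_l$, and let $s_{l+1}$ be the first point of $\mathcal G$ in $[\tau_l,\infty)$, while one exists. These minima exist because $Y$ is right-continuous.

The intervals $[s_l,\tau_l)$ cover $\mathcal G$ and have length at most $L$. For $l\ge1$, (B.1) and (B.2) give

$$
\int_{\tau_{l-1}}^{s_l}|e|\ge|\sin\omega s_l|-\eta/4>0.
$$

The intervals of integration are disjoint, and $|\sin\omega t|$ decreases on $U$. Consequently,

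$$
\int_{\mathcal G}\big(|\sin\omega t|-\eta/4\big)\,dt\le L+L\int_U|e|. \tag{B.3}
$$

**Step 3: averaging.** By Markov's inequality and (B.2), the part of $[t_0,t]$ where $Y>\zeta$ has measure at most $(|x(t_0)|+\int_{t_0}^t|e|)/(\lambda\zeta)$. Sum (B.3) over the quarters and divide by $t-t_0$. This yields

$$
\Big(L+\frac1{\lambda\zeta}\Big)\langle|e|\rangle\ge\frac{1-2\eta}\pi-\frac\eta4-\frac{\omega L}\pi .
$$

Choosing $\eta$ small and $\sigma'$ close to $\sigma$ proves (5). If there is no real pole, $L$ is independent of $\omega$, which proves the last claim. ∎

## Appendix C. Proof for Lemma 2

Here $H=\omega_iT_0/(s+\omega_iT_0)$. For small $\omega_i$, the BLS has one simple eigenvalue $-\sigma$ with $\sigma\sim\omega_iT_0(0)$. The others remain in a fixed compact subset of the open left half-plane.

The residue of $H/\omega_i$ at $-\sigma$ tends to $T_0(0)$. Integrating along a fixed contour around the other poles gives

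$$
h(t)/\omega_i\ge\tfrac12T_0(0)\mathrm e^{-\sigma t}-C\mathrm e^{-ct}.
$$

This is positive for $t\ge\bar t$, with $\bar t$ independent of small $\omega_i$. On $[0,\bar t]$, $h(t)/(\omega_it^k)$ converges uniformly to the step response of $T_0$ divided by $t^k$. This limit extends to a positive continuous function on $[0,\bar t]$, so $h>0$ on $(0,\bar t]$ as well. ∎

## Appendix D. Proof for Lemma 3

Write $\mathcal P_\alpha=N_P/D_P$ with coprime polynomials. Assumption 1 implies $N_P(0)\neq0$, so $H$ has no pole-zero cancellation for small $a$. Its dominant pole $-\sigma=-\sigma(a)$ therefore persists.

The function $h(t)\mathrm e^{\sigma t}/\min(t,1)^k$ is jointly continuous in $t\in[0,\infty]$ and small $a$, and it is positive at $a=0$. Also $g(t)=\int_t^\infty\mathrm e^{a(u-t)}h(u)\,du$. Hence, uniformly for $0\le a\le a_0$,

$$
h(t)\asymp\min(t,1)^k\mathrm e^{-\sigma t},\qquad g(t)\asymp\mathrm e^{-\sigma t},\qquad |\dot h|\le Cg,\qquad -\dot g\ge h. \tag{D.1}
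$$

Fix the reset instants of the solution. Consider a particle with a ready state $*$ and one state $i$ for each reset. At $t_i$, it moves from $*$ to $i$ with probability $1-\gamma$. It returns to $*$ after a time with density $-\dot g$. This is a time-inhomogeneous Markov process.

Let $\mathbf w(t,s)$ be its law at time $t$ when it starts from $*$ at time $s$. This is exactly the vector $\boldsymbol\mu(t)$ produced by the first equation of (3) when $f$ is a unit step at $s$. For fixed reset instants that equation is linear, so

$$
\boldsymbol\mu(t)=f(t_0)\mathbf w(t,t_0)+\int_{t_0}^t\dot f(s)\mathbf w(t,s)\,ds. \tag{D.2}
$$

We use Doeblin's argument [11]. If every row of a stochastic matrix dominates a common nonnegative vector of mass $\rho$, the matrix contracts $\ell^1$ distances between probability vectors by the factor $1-\rho$.

By (D.1), $-\dot g(z+u)/g(z)\ge c_0>0$ for all $z\ge0$ and $u\in[1/2,3]$. Consider the transition from time $s$ to $s+3$.

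- Suppose there is no reset in $(s,s+1]$. From every state, the particle is at $*$ at time $s+1$ with probability at least $c_0/2$. Every row therefore dominates $(c_0/2)\mathbf w(s+3,s+1)$.
- Suppose there is a reset in $(s,s+1]$. A particle at $*$ leaves at the first such reset with probability $1-\gamma$. From every state, its first return to $*$ therefore has density at least $(1-\gamma)c_0$ on $[s+2,s+3]$. Every row dominates $(1-\gamma)c_0\int_2^3\mathbf w(s+3,s+u)\,du$.

It follows that $\|\mathbf w(t,s)-\mathbf w(t,t_0)\|_1\le C\mathrm e^{-c(t-s)}$. By (D.2),

$$
\|\boldsymbol\mu(t)-f(t)\mathbf w(t,t_0)\|_1\le C\int_{t_0}^t\mathrm e^{-c(t-s)}|\dot f(s)|\,ds,
$$

which is $O(\omega)$ at late times. Taking left limits completes the proof. ∎

**Consequences.** Let $[m]_-=\max(-m,0)$. At late times with $\sin\omega t\ge0$, the lemma gives

$$
|x(t)|+\sum|m_i|g(t-t_i)\le\sin\omega t+C\omega,\qquad \sum[m_i]_-\,g(t-t_i)\le C\omega. \tag{D.3}
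$$

Since $h\le Cg$, (3) then gives

$$
e(t)\ge a\sin\omega t+\sum|m_i|h(t-t_i)-C\omega. \tag{D.4}
$$

At a late reset $T$ with $\sin\omega T\ge0$,

$$
\sum_{t_i\le T}m_ig(T-t_i)=f(T)-\gamma x(T^-)\ge(1-\gamma)\sin\omega T-C\omega. \tag{D.5}
$$

By (D.1), $h(z+u)\ge c\min(u,1)^k\mathrm e^{-\sigma u}g(z)$ for $z,u\ge0$. Combining this with (D.4) and (D.5), while $\sin\omega(T+u)\ge0$ we have

$$
e(T+u)\ge c\sin(\omega T)\min(u,1)^k\mathrm e^{-\sigma u}-C\omega. \tag{D.6}
$$

The mirror statements hold on negative half-cycles.

## Appendix E. Proof for Theorem 2 and Corollary 1

Choose $\beta>0$ such that $h$ and $\dot h$ equal $A\mathrm e^{-\sigma t}$ and $-\sigma A\mathrm e^{-\sigma t}$, respectively, up to factors $1+O(\mathrm e^{-\beta t})$ as $t\to\infty$. Put

$$
\delta=\omega^{1/(2k)},\qquad D=\frac\ell{2\sigma},\qquad \alpha=\frac16\min\Big(\frac1k,\frac\beta\sigma\Big).
$$

For small $\omega$, each of $\delta$, $\mathrm e^{-\beta D}$, $\mathrm e^{-\sigma D}$ and $\omega\ell$ is at most $\eta^3$. By symmetry, it suffices to consider one late half-cycle, written as $0\le\omega t\le\pi$. Let $W$ be its part with phase in $[\eta/2,\pi-\eta/2]$.

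**Step 1: resets form separated bursts.** For any reset $T\in W$, (D.6) gives

$$
e(T+u)\ge c\eta\sqrt\omega-C\omega>0,\qquad \delta\le u\le D. \tag{E.1}
$$

Two resets in $W$ are therefore less than $\delta$ or more than $D$ apart. This partitions them into bursts.

Let $\tau\in W$ be the last reset of a burst, and define

$$
q(t)=\sum_{t_i\le\tau}m_ih(t-t_i),\qquad B=\sum_{t_i\le\tau}m_i\mathrm e^{-\sigma(\tau-t_i)}.
$$

Until the next reset, $e=\dot f+q$. By (D.1), (D.3) and (D.5), the positive terms of $B$ sum to between $c\eta$ and $C$, and the negative terms sum to $O(\omega)$. Hence, for $t\ge\tau+D$,

$$
q(t)=AB\mathrm e^{-\sigma(t-\tau)}(1+O(\eta^3))>0,\qquad \dot q(t)=-\sigma q(t)(1+O(\eta^3)). \tag{E.2}
$$

**Step 2: the rising quarter has no resets.** Suppose there is a reset with phase in $[\eta,\pi/2-\omega]$. Let $T$ be the first reset of its burst, so that $\omega T\ge3\eta/4$.

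If the preceding reset lies in $W$, the earlier pulses contribute positively to $e(T)$ by (E.2). Otherwise they have decayed for a time of at least $\eta/(4\omega)$, and by (D.3) they contribute at most $\omega^4$ in magnitude. Since $\dot f(T)\ge\omega^2/2$, both cases give $e(T)>0$. This is a contradiction.

Near phase $\pi/2$, the earlier pulses and their derivatives are consequently $O(\omega^4)$. Until the next reset, $e=\omega\cos\omega t+O(\omega^4)$. That reset, denoted $T_1$, thus satisfies $|\omega T_1-\pi/2|\le\omega$.

**Step 3: each burst has $\nu$ resets.** Let a burst start at $T\ge T_1$, with $\omega T\le\pi-\eta$. All earlier resets are more than $D$ away. Since $e(T)=0$, (D.4) and (D.1) imply

$$
\sum_{t_i<T}|m_i|g(T-t_i)=O(\omega),\qquad x(T^-)=\sin\omega T+O(\omega). \tag{E.3}
$$

Let $q$ be the sum of these earlier pulses, and put $b(s)=\dot f(T+s)+q(T+s)$. Then $b(0)=0$. By Step 2 for $T=T_1$, and by (E.2) otherwise,

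$$
b'(s)=-\xi(1+o(1))\quad\text{on }[0,\delta],\qquad \xi=\omega^2\sin\omega T+\sigma\max(q(T),0).
$$

As $q(T)=-\dot f(T)$, we have $0<\xi\le C\omega$. The first jump is $m=(1-\gamma)x(T^-)\ge c\eta$. Until the next reset, $e(T+s)=b(s)+mh(s)$.

If $k=1$, this expression has derivative at least $c\eta-C\omega>0$ on $[0,\delta]$. The burst has one reset.

If $k\ge2$, the expression is initially negative. By (E.1), a second reset occurs at some $s_1\in(0,\delta)$. There $mh(s_1)=\xi s_1(1+o(1))$. Since $h(s)\sim h_ks^k$, it follows that

$$
mh'(s_1)=k\xi(1+o(1)).
$$

On $[0,s_1]$ we have $b\le e\le0$, so the second jump is

$$
m'=(1-\gamma)\gamma x(T^-)+O(\omega)\ge-C\omega .
$$

The function $h'$ is nonnegative and increasing on $[0,\delta]$. On $[s_1,\delta]$, the continuation of $e$ therefore has derivative

$$
b'(s)+mh'(s)+m'h'(s-s_1)\ge-\xi(1+o(1))+(m-C\omega)h'(s_1)\ge(k-1-o(1))\xi>0.
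$$

Thus there is no third reset. In both cases, the jumps of the burst sum to $K\sin\omega T+O(\omega)$.

**Step 4: the spacing of bursts.** By Step 3 and (E.3), $B=K\sin\omega T\,(1+O(\eta^2))$. From $\tau+D$ until the next burst $T'$, (E.2) gives

$$
e(t)=\dot f(t)+KA\sin(\omega T)\,\mathrm e^{-\sigma(t-T)}(1+O(\eta^2)). \tag{E.4}
$$

This is positive at $\tau+D$, by (E.1). At $t=T+4\ell/\sigma$ it would be negative, because $\dot f\le-\omega^2/2$ there and the second term is $O(\omega^4)$. Hence $D<T'-T\le4\ell/\sigma$.

If $\omega T\ge\pi/2+\eta$, then $-\dot f(T')=\omega|\cos\omega T|(1+O(\eta^2))$. Setting $e(T')=0$ in (E.4) gives

$$
\sigma(T'-T)=\Lambda(\omega T)+O(\eta^2). \tag{E.5}
$$

Moreover, $\Lambda$ varies by $O(\omega\ell/\eta)=O(\eta^2)$ on $[\omega T,\omega T']$. For any Lipschitz function $F$, it follows that

$$
F(\omega T)=\frac\sigma\omega\int_{\omega T}^{\omega T'}\frac F\Lambda\,d\theta+O(\eta^2).
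$$

There are $O(1/(\omega\ell))$ bursts, of which $O(\eta/\omega)$ start before phase $\pi/2+\eta$. Summing over the bursts of Step 3, and using $\Lambda\ge\ln2$ near the endpoints, gives

$$
\omega\sum_TF(\omega T)=\sigma\int_{\pi/2}^\pi\frac{F(\theta)}{\Lambda(\theta)}\,d\theta+O(\eta). \tag{E.6}
$$

Taking $F=1$ proves (7) and completes (i).

**Step 5: harmonics and norms.** By (E.3), Step 3 and the boundedness of $\dot h$,

$$
e(t)=K\sin(\omega T)\,h(t-T)+O(\eta^3),\qquad T\le t\le T'. \tag{E.7}
$$

On the rest of the half-cycle, $e=O(\eta)$. This follows from (D.3) within phase $\eta$ of the endpoints, and from the absence of resets between phase $\eta$ and $T_1$. Since $\sin\omega T_1=1+O(\omega^2)$, the peak formula follows.

Integrating (E.7) and using $\int h=1$ gives

$$
\int_T^{T'}e\,\mathrm e^{-jn\omega t}dt=K\sin(\omega T)\mathrm e^{-jn\omega T}+O(\eta^3\ell),
$$

$$
\int_T^{T'}|e|^pdt=K^p\|h\|_p^p\sin^p\omega T+O(\eta^3\ell).
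$$

Apply (E.6) and add the negative half-cycle. Up to $O(\eta)$, this doubles the odd harmonics and cancels the even ones, proving (8) and (9). ∎

**Proof for Corollary 1.** We have $|\Lambda-\ell|\le C+\big|\ln|\tan\theta|\big|$, and the right side is integrable. Also $\Lambda\ge\ell/3$ outside a set of measure $O(\sqrt\omega)$. Hence, for bounded $F$,

$$
\int_{\pi/2}^\pi\frac F\Lambda\,d\theta=\frac1\ell\int_{\pi/2}^\pi F\,d\theta+O(\ell^{-2}).
$$

Evaluating the elementary integrals in (7)–(9) gives the stated limits and (10).

Finally, $|x-\sin\omega t|\le Cg(t-T)+O(\omega)$ on each $[T,T']$, and it is $O(\eta)$ elsewhere. Its cycle average is therefore $O(1/\ell)$, which gives the first harmonic of $x$. ∎

## Appendix F. Proof for Theorem 3

Let the resets have phases $\theta_0+i\pi$ and jumps $(-1)^iM$, where $\theta_0\in[0,\pi)$ and $i\in\mathbb Z$. The periodic version of (3) gives

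$$
M=\rho\sin\theta_0,\qquad \rho=\frac{1-\gamma}{1+(1-\gamma)\sum_{i\ge1}(-1)^ig(i\pi/\omega)}=1-\gamma+O(\mathrm e^{-c/\omega}).
$$

The first harmonic of the error is

$$
e_1=\omega\cos\theta+\frac{2\omega M}\pi\operatorname{Re}\big(H(j\omega)\mathrm e^{j(\theta-\theta_0)}\big).
$$

The condition $e_1(\theta_0)=0$ has the unique solution

$$
\cot\theta_0=-\frac{2\rho}\pi\operatorname{Re}H(j\omega).
$$

Since $H(0)=1$, we have $\cot\theta_0\to-\kappa$ and $M\to M_0$. Substitution gives $e_1=-\omega\sin\theta_0\sin(\theta-\theta_0)+O(\omega^2)$, which is the first formula in (11).

At a time $u$ after a reset, and before the next one, $e^{\rm II}=\pm Mh(u)+O(\omega)$. This gives the peak value and the mean square $(\omega/\pi)M^2\|h\|_2^2+O(\omega^2)$. The ratios (12) follow from Theorem 2 and Corollary 1. ∎

## Appendix G. Proof for Theorem 4

At a late reset, (D.4) and its mirror statement imply $|\sin\omega t|\le C\omega/a$. For large $C_0$, there is therefore no reset with phase in $[\pi/4,3\pi/4]$. At phase $\pi/2$, (D.4) gives $e\ge a-C\omega\ge a/2$.

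Put $\theta_1=\pi-\omega/(2a)$. Then $\omega\cos\theta_1+a\sin\theta_1\le-\omega/4$. If there were no reset with phase in $(\pi/2,\theta_1]$, the pulse sum at $\theta_1$ would be $O(\mathrm e^{-c/\omega})$. The error would then be negative at $\theta_1$, which is impossible without an intervening zero.

Hence there is a reset $T$ in this interval, and $\sin\omega T\ge\omega/(4a)$. For $a_0\le1/2$, the time $T+1$ lies in the same half-cycle. Decreasing $a_0$ if necessary, (D.6) gives

$$
e(T+1)\ge c\,\omega/a-C\omega\ge c'\omega/a .
$$

Together with the estimate at phase $\pi/2$, this proves the lower bound in (13).

For the upper bound, let $\tau\le t$ be the last reset. It is late, because every late half-cycle contains a reset. Since $g$ decreases, (D.3) gives

$$
\sum_{t_i\le t}|m_i|g(t-t_i)\le|\sin\omega\tau|+C\omega\le C\omega/a .
$$

Using $h\le Cg$ in (3) yields $|e(t)|\le C(a+\omega/a)$. ∎

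## References

[1] X. Zhang, M. B. Kaczmarek, S. H. HosseinNia, Frequency response analysis for reset control systems: Application to predict precision of motion systems, arXiv:2206.00523.

[2] J. C. Clegg, A nonlinear integrator for servomechanisms, Trans. AIEE 77 (1958) 41–42.

[3] Y. Guo, Y. Wang, L. Xie, Frequency-domain properties of reset systems with application in hard-disk-drive systems, IEEE Trans. Control Syst. Technol. 17 (2009).

[4] N. Saikumar, K. Heinen, S. H. HosseinNia, Loop-shaping for reset control systems: A higher-order sinusoidal-input describing functions approach, arXiv:2008.10908.

[5] X. Zhang, S. H. HosseinNia, Higher-order sinusoidal input describing functions for open-loop and closed-loop reset control with application to mechatronics systems, arXiv:2412.13086.

[6] X. Zhang, S. H. HosseinNia, Enhancing the reliability of closed-loop describing function analysis for reset control applied to precision motion systems, arXiv:2412.00502.

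[7] A. A. Dastjerdi et al., Closed-loop frequency analysis of reset control systems, arXiv:2001.10487.

[8] R. N. Buitenhuis, N. Saikumar, S. H. HosseinNia, Frequency-domain modelling of reset control systems using an impulsive description, arXiv:2009.13341.

[9] A. Baños, A. Barreiro, Reset Control Systems, Springer, 2012.

[10] A. Baños, J. I. Mulero, A. Barreiro, M. A. Davó, An impulsive dynamical systems framework for reset control systems, arXiv:1505.07673.

[11] S. P. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, Springer, 1993.

[12] I. Horowitz, P. Rosenbaum, Non-linear design for cost of feedback reduction in systems with large parameter uncertainty, Int. J. Control 21 (1975) 977–1001.

[13] L. F. van Eijk et al., A nonlinear integrator based on the first-order reset element, IFAC-PapersOnLine (2024).
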